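# How Many Marginal Auto-Regressions Determine a Nonlinear Autoregression?

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal screening and marginal model averaging start from the one-dimensional functions $\mathsf E(Y_t|Y_{t-j}=x)$. We ask whether these functions determine the joint regression function of an autoregression of order $d\ge2$, interactions included. Suppose that the innovation density is known, positive and analytic, has a non-vanishing characteristic function and satisfies a mild tail condition. We prove that a Baire-generic smooth regression function bounded by one is determined, among all measurable functions of $d$ lags, by the marginal density and the first $d+1$ marginal auto-regressions. The number $d+1$ is sharp for this comparison class: on an open dense set, the marginal density and the first $d$ marginal auto-regressions are shared with a different measurable function. We also give an explicit family of identified models under Gaussian innovations, and an estimator built from univariate kernel smoothers that is consistent for identified Lipschitz models with finite innovation variance. For piecewise constant threshold autoregressions with $N$ intervals, the marginal density and one lag suffice if the innovation density is known and the regime means are distinct. If the regime densities are unknown, $N^d$ lags suffice under a rank condition.

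*Keywords*: Baire category, identification, marginal regression, nonlinear autoregression, threshold model, Yule–Walker equations.

# 1 Introduction

Let $\{Y_t\}$ be a stationary series and $\mathbf Y_{t-1}=(Y_{t-1},\ldots,Y_{t-d})$. The best one-step forecast based on $d$ lags is
$$
m(\mathbf y)=\mathsf E(Y_t|\mathbf Y_{t-1}=\mathbf y). \tag{1.1}
$$
Since $m$ is hard to estimate unless $d$ is small, Li, Linton and Lu (2015) approximate it by a weighted average of marginal regressions, which for lagged responses are
$$
m_j(x)=\mathsf E(Y_t|Y_{t-j}=x),\qquad j\ge1. \tag{1.2}
$$
Chen, Li, Linton and Lu (2018) let the number of lags diverge, screen them by $\mathsf{var}\{m_j(Y_{t-j})\}$ and average the survivors. Peng, Lu and Ge (forthcoming) treat exponential families. All these predictors are additive, on the scale of the mean or of a link function, and their theory concerns the best weights.

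This leaves a question about the ingredients. Are interactions lost in passing from (1.1) to (1.2), or only when the functions (1.2) are averaged? With independent regressors they are lost at once, since a pure interaction has zero marginal regressions. In an autoregression, however, the output of $m$ is fed back into it, and $m_j$ with $j>d$ depends on the whole of $m$. The Yule–Walker equations recover a linear $m$ from $d$ lags. For a nonparametric $m$, counting variables suggests that no finite number of lags can do the same.

The functions (1.2) have long been used for model diagnosis (Tong, 1990; Auestad and Tjøstheim, 1990). McKeague and Zhang (1994) treat their cumulative versions as signatures of a series and base a test of parametric models on them. The inversion results that we know of rely on structure that excludes general interactions. Raftery (1985) derives Yule–Walker equations for chains whose transition probabilities are additive in the lags, and Gassiat and Rousseau (2016) identify finite translation hidden Markov models from the law of two consecutive observations. On the negative side, Courbage and Hamdan (1998) show that two-dimensional marginal laws do not single out a Markov chain among stationary processes. We know of no earlier result that recovers a nonparametric, non-additive autoregression from finitely many of the functions (1.2).

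We prove such a result and find the exact number of lags. Under conditions A1 and A2 on a known innovation density, the marginal density and $m_1,\ldots,m_{d+1}$ determine a generic smooth $m$ with $|m|\le1$ among all measurable competitors of order $d$ (Theorem 1). With $m_{d+1}$ removed, this fails on an open dense set (Theorem 2). Here "generic" refers to Baire category, and the identifying information lies in rare events. We therefore also treat two classes in which the conditions are explicit (Theorems 3 and 4).

Some of the ideas have precedents. Theorems 1(i) and 3 are instances of identification at infinity (Chamberlain, 1986). The use of an extremal property to obtain uniqueness from projections follows Fishburn, Lagarias, Reeds and Shepp (1990). The extreme-point step in Theorem 2 is in the manner of Gutmann, Kemperman, Reeds and Shepp (1991). The formula in Theorem 4(ii) is an observable operator representation (Jaeger, 2000; Hsu, Kakade and Zhang, 2012), although it uses no three-point statistics.

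Section 2 describes the model and the method, and Section 3 states the main results. Section 4 treats threshold models and Section 5 concludes. All proofs are in the appendices.

# 2 Recovering the joint regression from its marginals

## 2.1 *The model*

Fix $d\ge2$ and consider
$$
Y_t=M_t+\varepsilon_t,\qquad M_t=m(\mathbf Y_{t-1}),\qquad |m|\le1, \tag{2.1}
$$
where $\varepsilon_t$ is independent of the past and has a known density $q$ with mean zero. The value of the bound is only a normalisation. Let $f$ be the stationary density of $Y_t$, and note that $m_j(x)=\mathsf E(M_j|Y_0=x)$.

We say that $m$ is **determined by $J$ lags** if the following holds. Whenever a measurable $m^\dagger:\mathbb R^d\to\mathbb R$ generates a stationary autoregression with innovation density $q$ and the same $f,m_1,\ldots,m_J$, we have $m^\dagger=m$ almost everywhere. The competitor need not be smooth or bounded. Including $f$ requires no further smoothing, as the denominator of a kernel smoother estimates it.

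## 2.2 *The method*

**Step one: certifying that the path is steered.** Suppose that, given $Y_0=x$, the means $M_1,\ldots,M_d$ are almost non-random. Then $(Y_d,\ldots,Y_1)$ is close in law to $\mathbf a(x)+\boldsymbol\varepsilon$, where
$$
\mathbf a(x)=\big(m_d(x),\ldots,m_1(x)\big)
$$
and $\boldsymbol\varepsilon$ consists of $d$ independent innovations. The difficulty is that the marginal regressions give only the conditional means of the $M_j$, whereas we need to control their conditional variances.

The marginal density supplies this control, because deconvolution gives the law of $M_0$. For $0\le c<1$ and a Borel set $W\subset\mathbb R$, put
$$
\Phi_c(u)=(u-c)_+^2,\qquad \omega(W)=\sup_{|u|\le1}\mathsf P(u+\varepsilon_0\in W),
$$
$$
\Delta(c,W)=\mathsf E\Phi_c(M_0)-\sum_{j=1}^d\int_W\Phi_c(m_j)f\,dx+\binom d2\omega(W)^2. \tag{2.2}
$$
This quantity can be computed from $f,m_1,\ldots,m_d$. When it is small, the marginal regressions on $W$ account for nearly all the upper tail of $M_0$. Jensen's inequality is then nearly an equality, so the conditional variances are small wherever $m_j$ exceeds $c$.

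**Step two: reading off the joint regression.** For bounded $g$, write $\tilde g(\mathbf a)=\mathsf E g(\mathbf a+\boldsymbol\varepsilon)$. On a steered path $m_{d+1}(x)$ is close to $\tilde m(\mathbf a(x))$. The extra lag thus evaluates the analytic function $\tilde m$ along a known curve, and a sufficiently rich curve determines $\tilde m$ and hence $m$.

# 3 The main theoretical results

We use two conditions on the innovations.

**A1**. *The density $q$ is positive and has mean zero, and its characteristic function has no zeros. For some $C$ and all $k\ge0$, $\int|q^{(k)}|\le C^{k+1}k!$.*

**A2**. *For every $L>0$,*
$$
\sup_{|x-R|\le L}q(x)^2\Big/\inf_{|x-R|\le L}q(x)\to0\quad\text{as }R\to\infty.
$$

**Remark 1**. Condition A1 makes $q$ real analytic, with each derivative bounded. The derivative bound follows from Cauchy's formula if $q$ extends holomorphically to a strip with uniformly bounded $L^1$ norms along horizontal lines. Both conditions hold for normal and logistic densities, and for Student densities with more than one degree of freedom.

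## 3.1 *Sufficiency of $d+1$ lags*

The first result makes Section 2.2 precise for every model. Let $k_c(\mathbf a)=(\min_i a_i-c)_+$ and $C_0=2d\|q'\|_1^2$.

**Proposition 1**. *Under A1, for every measurable $m$ with $|m|\le1$ and all $c,W$,*
$$
\int_W k_c(\mathbf a(x))\big\{m_{d+1}(x)-\tilde m(\mathbf a(x))\big\}^2f(x)\,dx\le C_0\Delta(c,W). \tag{3.1}
$$

We consider three kinds of parameter space, each consisting of functions on $\mathbb R^d$ with $|m|\le1$:

- $\mathcal C^k$, $0\le k\le\infty$: the $k$ times continuously differentiable functions, with locally uniform convergence of the derivatives up to order $k$;
- $\mathcal L$: the functions with Lipschitz constant at most a fixed $L_0>0$, with locally uniform convergence;
- $\mathcal B$: the measurable functions modulo null sets, with local convergence in measure.

Each is completely metrisable, and $\mathcal L$ is compact. A property is *generic* if it holds on a dense $G_\delta$ set.

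**Theorem 1**. *(i) Under A1 and A2, a generic element of $\mathcal C^k$, or of $\mathcal L$, is determined by $d+1$ lags.*

*(ii) Under A1 alone, for any fixed bounded open interval $I$, a generic element of $\mathcal B$ is determined by $d+1$ lags, even if $m_1,\ldots,m_{d+1}$ are given only on $I$.*

**Remark 2**. The uniqueness is global: $d+2$ functions of one variable distinguish $m$ from every other function of $d$ variables. If $q$ is normal and the competitors are bounded, the variance may be unknown, because $\log f(x)\sim-x^2/(2\sigma^2)$.

**Remark 3**. The exceptional set can be non-empty even when all lags are used. Let $q$ be symmetric and $m(\mathbf y)=u(y_1)u(y_2)$, with $u$ odd, non-zero and bounded by one. Let $s_t$ be any sign sequence of period three with two minus signs per period, so that $s_t=s_{t-1}s_{t-2}$. Then $\{s_tY_t\}$ obeys (2.1) and, by Lemma 1, has the same law as $\{Y_t\}$. For any $j$ we can arrange $s_0=s_j=-1$, so $(Y_0,Y_j)$ and $(-Y_0,-Y_j)$ have the same law. As $\{-Y_t\}$ has regression function $-m$, the functions $m$ and $-m$ share $f$ and every $m_j$.

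## 3.2 *Insufficiency of $d$ lags*

Write $\mathbf y=(\mathbf w,z)$, where $z$ is the oldest lag. We say that $m$ has a *reversal* if, for some $\mathbf w_+,\mathbf w_-,z_0,z_1$,
$$
m(\mathbf w_+,z_1)>m(\mathbf w_+,z_0),\qquad m(\mathbf w_-,z_1)<m(\mathbf w_-,z_0). \tag{3.2}
$$

**Theorem 2**. *Assume A1, and let $m\in\mathcal C^0$ have a reversal. Then some $m^\dagger\in\mathcal B$, different from $m$, has the same $m_1,\ldots,m_d$ and the same stationary law of $d$ consecutive observations. The functions with a reversal form an open dense subset of $\mathcal C^k$ and of $\mathcal L$.*

**Remark 4**. Under A1 and A2, the least number of lags that determines a generic element of $\mathcal C^k$ or $\mathcal L$ is therefore exactly $d+1$, one more than the Yule–Walker equations use. The function $m^\dagger$ is only shown to be measurable, so sharpness refers to the comparison class of Section 2.1.

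## 3.3 *An explicit family and an estimator*

**Theorem 3**. *Let $q$ be normal. Let $\kappa_1,\ldots,\kappa_d>0$ be linearly independent over $\mathbb Q$, with $\max_j\kappa_j<\sqrt2\min_j\kappa_j$. For every $R\in\mathbb R$ and every measurable $g$ with $\sup|g|<1$, the function*
$$
m(\mathbf y)=\max\big\{g(\mathbf y),\,1-e^{-\kappa_1(y_1-R)},\ldots,1-e^{-\kappa_d(y_d-R)}\big\} \tag{3.3}
$$
*is determined by $d+1$ lags.*

For large $R$, the function (3.3) equals $g$ on any prescribed cube, so the interactions on that cube are arbitrary.

For estimation, let $K$ be a bounded probability density with compact support and $K_h=h^{-1}K(\cdot/h)$. Define
$$
\hat f(x)=\frac1n\sum_{t=1}^nK_h(Y_t-x),\qquad \hat r_j(x)=\frac1n\sum_{t=1}^nY_tK_h(Y_{t-j}-x),
$$
with initial values assumed available. Let $\hat m$ minimise, over $g\in\mathcal L$,
$$
\|\hat f-f^g\|+\sum_{j=1}^{d+1}\|\hat r_j-f^gm_j^g\|. \tag{3.4}
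$$
Here $f^g$ and $m_j^g$ belong to the model with regression function $g$, and $\|\cdot\|$ is the norm of $L^2(e^{-x^2}dx)$.

**Corollary 1**. *Assume A1, $\mathsf E\varepsilon_0^2<\infty$, $h\to0$ and $nh\to\infty$. If $m\in\mathcal L$ is determined by $d+1$ lags, then $\hat m\to m$ in probability, uniformly on compact sets.*

**Remark 5**. A weighted average of the same smoothers is additive, and so cannot be consistent for a non-additive $m$. For the models in Corollary 1, that loss is caused by the averaging. We claim no rate of convergence: the argument uses rare events and analytic continuation, and (3.4) is not offered as a practical replacement for model averaging.

# 4 Some extensions

For threshold models, we can obtain identification for Lebesgue-almost all parameter values and also dispense with a known innovation law. Partition $\mathbb R$ into intervals $I_1,\ldots,I_N$ of positive length, with $N\ge2$. Let $S_t\in\{1,\ldots,N\}^d$ record the intervals containing $Y_t,\ldots,Y_{t-d+1}$. Given the past, let $Y_t$ have a positive continuous density $q_s$ with finite mean $\mu_s$, where $s=S_{t-1}$. Thus $m$ is a step function, as in the qualitative threshold models of Gouriéroux and Monfort (1992). No bound on $\mu_s$ is needed. Put $D=N^d$.

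**B1**. *The functions $1,m_1,\ldots,m_{D-1}$ are linearly independent.*

Under B1, let $\mathcal H$ be their span. Define a linear map $U$ on $\mathcal H$ by $U1=1$ and $Um_j=m_{j+1}$ for $j<D$, and let $\mathbb 1_a$ denote multiplication by the indicator of $I_a$.

**Theorem 4**. *(i) Let $q_s=q(\cdot-\mu_s)$, where $q$ satisfies A1 and the $\mu_s$ are distinct. Then $f$ and $m_1$ determine $m$ among all such threshold models with innovation density $q$, whatever their order, thresholds and means.*

*(ii) Let the $q_s$ be unknown and assume B1. Then $m_1,\ldots,m_D$ determine the thresholds and $m$ among all threshold models with the same $N$ and $d$. The operators $U$ and $\mathbb 1_a$ preserve $\mathcal H$, there is a unique linear functional $\ell$ on $\mathcal H$ with $\ell U=\ell$ and $\ell(1)=1$, and*
$$
\mu_s=\frac{\ell\big(\mathbb 1_{s_d}U\mathbb 1_{s_{d-1}}\cdots U\mathbb 1_{s_1}m_1\big)}{\ell\big(\mathbb 1_{s_d}U\mathbb 1_{s_{d-1}}\cdots U\mathbb 1_{s_1}1\big)}. \tag{4.1}
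$$

*(iii) Fix the thresholds and let $q_s=\sigma^{-1}q\{(\cdot-\mu_s)/\sigma\}$, with $q$ satisfying A1. Then B1 holds for Lebesgue-almost every $(\mu,\sigma)\in\mathbb R^D\times(0,\infty)$.*

**Remark 6**. Formula (4.1) expresses the joint regression through the marginal regressions alone, without $f$. Condition B1 involves only those functions. We do not claim that $N^d$ is the least possible number of lags.

# 5 Conclusion

Under A1 and A2, the marginal density and $d+1$ marginal auto-regressions determine a generic bounded smooth autoregression of order $d$ among measurable competitors, and $d$ of them do not. Marginal auto-regressions can therefore carry the interactions that their weighted averages omit. We leave open whether the marginal density can be dropped from Theorem 1, whether a finite number of lags suffices in a measure-theoretic sense for smooth $m$, and what can be recovered about interactions with exogenous regressors.

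# Appendix A: Technical lemmas

Condition A1 is assumed in this appendix. We write $\pi$ for the stationary law of $\mathbf Y_t$ and for its density.

**Lemma 1**. *For $m\in\mathcal B$, all solutions of (2.1) indexed by $t\in\mathbb Z$ have the same law. This law is stationary and geometrically $\phi$-mixing, and $\pi>0$. The maps $m\mapsto f$ and $m\mapsto fm_j$ are continuous from $\mathcal B$ to $L^1$, and $m\mapsto\mathsf E\Phi_c(M_0)$ is continuous. If $m^{(k)}\to m$, then $m_j^{(k)}\to m_j$ in $L^1(f)$.*

*Proof.* Let $P$ be the transition kernel and $\underline q(x)=\min_{|u|\le1}q(x-u)>0$. The density of $P^d$ is at least $\prod_i\underline q(y_i)$. This is Doeblin's condition with constant $\beta=(\int\underline q)^d$, and it gives the first assertions.

If $m^{(k)}\to m$, Doeblin's contraction gives
$$
\|\pi_k-\pi\|_1\le\beta^{-1}\|\pi P_k^d-\pi P^d\|_1.
$$
We also have
$$
\|q(\cdot-u)-q(\cdot-v)\|_1\le\|q'\|_1|u-v|, \tag{A.1}
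$$
and $\int|m^{(k)}-m|\,d\pi\to0$. Replacing one transition at a time shows that $\pi_k\to\pi$, and then that the law of every finite block converges in total variation. The remaining claims follow because all the regression functions are bounded by one. ∎

Let $\mathcal F$ be the set of restrictions to $[-1,1]^d$ of the functions $\tilde g$ with $|g|\le2$.

**Lemma 2**. *For bounded $g$, the function $\tilde g$ is real analytic on $\mathbb R^d$. If it vanishes on a non-empty open set, then $g=0$ almost everywhere. The family $\mathcal F$ is uniformly Lipschitz and is compact in the supremum norm.*

*Proof.* By A1, $|\partial^\alpha\tilde g|\le\|g\|_\infty\prod_iC^{\alpha_i+1}\alpha_i!$. This gives analyticity and the Lipschitz bound. If $\tilde g$ vanishes on an open set, it vanishes everywhere, so $g$ annihilates all translates of $\prod_iq(y_i)$. By Wiener's theorem, the translates of an integrable function whose Fourier transform has no zeros span a dense subspace of $L^1$. Hence $g=0$. Compactness follows from weak* sequential compactness of $\{|g|\le2\}$ and equicontinuity. ∎

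For $F\in\mathcal F$, define
$$
\Gamma(m;c,W,F)=\int_Wk_c(\mathbf a)F(\mathbf a)^2f\,dx-4C_0\Delta(c,W).
$$
By Lemma 2, the functions $k_cF^2$ are bounded and Lipschitz on $[-1,1]^d$, uniformly in $c$ and $F$.

**Lemma 3**. *Let $m\in\mathcal B$, let $b_j:W\to[c,1]$ be measurable and put $\mathbf b=(b_d,\ldots,b_1)$. Suppose that*

*(a) $m(\mathbf y)\le c$ when no coordinate of $\mathbf y$ lies in $W$;*

*(b) $\max\{m(\mathbf y),c\}=b_j(y_j)$ when $y_j$ is the only coordinate in $W$.*

*Then, with $C_1$ depending only on $d$ and $q$, every $F\in\mathcal F$ satisfies*
$$
\Gamma(m;c,W,F)\ge\int_Wk_c(\mathbf b)F(\mathbf b)^2f\,dx-C_1\omega(W)^2. \tag{A.2}
$$

*Proof.* Write $\omega=\omega(W)$. Conditioning on the past twice gives
$$
\mathsf P(Y_s\in W,\,Y_t\in W)\le\omega^2,\qquad s\ne t. \tag{A.3}
$$
Let $W_j=\{x\in W:b_j(x)>c\}$. If $Y_0\in W_j$, then $M_j=b_j(Y_0)$ unless another coordinate of $\mathbf Y_{j-1}$ lies in $W$. Therefore
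$$
\int_{W_j}|m_j-b_j|f\,dx\le2(d-1)\omega^2. \tag{A.4}
$$
By (a), (b) and (A.3),
$$
\mathsf E\Phi_c(M_0)\le\sum_j\int_{W_j}\Phi_c(b_j)f\,dx+\binom d2\omega^2.
$$
Since $\Phi_c$ is non-negative and 2-Lipschitz on $[-1,1]$, (A.4) yields $\Delta(c,W)\le5d(d-1)\omega^2$.

Now restrict the non-negative integral in $\Gamma$ to $\bigcap_jW_j$, which is the set where $k_c(\mathbf b)>0$. By (A.4) and the Lipschitz bound, replacing $\mathbf a$ by $\mathbf b$ there costs $O(\omega^2)$. ∎

**Lemma 4**. *Let $B$ be a cube, possibly of dimension zero, and let $J,J'$ be bounded intervals. Let $G\ge\epsilon>0$ be a bounded measurable function of $(\mathbf v,z,z')\in B\times J\times J'$. There is a set $E$ such that $G1_E$ has the same $z$-marginal and the same $z'$-marginal as the constant function $\epsilon$.*

*Proof.* The functions $0\le g\le G$ with these marginals form a non-empty convex weak* compact set. Let $g$ be an extreme point, which exists by the Krein–Milman theorem.

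Suppose that $\eta\le g\le G-\eta$ on a set $E_0$ of positive measure, for some $\eta>0$. By continuity of translation in $L^1$, for small $\tau>0$ there is a set of positive measure whose translates in $(z,z')$ by $(0,0),(\tau,0),(0,\tau),(\tau,\tau)$ all lie in $E_0$. Shrink it to diameter less than $\tau$, so that the translates are disjoint. Adding $\pm\eta(1,-1,-1,1)$ on the four translates preserves all the constraints, which contradicts extremality. Thus $g=G1_E$ for some $E$. ∎

# Appendix B: Proofs of the main results

**Proof of Proposition 1.** Let $v_j(x)=\mathsf{var}(M_j|Y_0=x)$. Every integer $r\ge0$ satisfies $r\le1+\binom r2$. Apply this to the number of coordinates of $\mathbf Y_{-1}$ in $W$, and use $0\le\Phi_c(M_0)\le1$ and (A.3). By stationarity,
$$
\sum_{j=1}^d\int_W\mathsf E\{\Phi_c(M_j)|Y_0=x\}f(x)\,dx\le\mathsf E\Phi_c(M_0)+\binom d2\omega(W)^2. \tag{B.1}
$$

For $u,a\in[-1,1]$,
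$$
\Phi_c(u)-\Phi_c(a)-\Phi_c'(a)(u-a)\ge\tfrac12(a-c)_+(u-a)^2. \tag{B.2}
$$
This is immediate if $a\le c$. If $a>c$ and $u\ge c$, the left side equals $(u-a)^2$. If $a>c>u$, it is at least $(a-c)(a-u)$, and $a-u\le2$. Taking $u=M_j$ and $a=m_j(x)$ in (B.2) and using (B.1), we obtain
$$
\sum_{j=1}^d\int_W(m_j-c)_+v_jf\,dx\le2\Delta(c,W). \tag{B.3}
$$

Next fix $x$ and define, for $0\le j\le d$,
$$
V_j=\mathsf E\big\{m\big(m_d(x)+\varepsilon_d,\ldots,m_{j+1}(x)+\varepsilon_{j+1},Y_j,\ldots,Y_1\big)\,\big|\,Y_0=x\big\}.
$$
Then $V_d=m_{d+1}(x)$ and $V_0=\tilde m(\mathbf a(x))$. Passing from $V_j$ to $V_{j-1}$ replaces $M_j+\varepsilon_j$ by $m_j(x)+\varepsilon_j$. Both $M_j$ and the other arguments are independent of $\varepsilon_j$, so (A.1) gives $|V_j-V_{j-1}|\le\|q'\|_1v_j(x)^{1/2}$. Hence
$$
\{m_{d+1}(x)-\tilde m(\mathbf a(x))\}^2\le d\|q'\|_1^2\sum_jv_j(x).
$$
Multiply by $k_c(\mathbf a)f$, note that $k_c(\mathbf a)\le(m_j-c)_+$ for each $j$, and apply (B.3). ∎

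**Proof of Theorem 1.** *Step 1: competitors.* Suppose that $m^\dagger$ has the same $f$ as $m$. The characteristic function of $q$ has no zeros, so $M_0$ has the same law in the two models. The competitor's lag vector has a positive density because $q>0$, and hence $|m^\dagger|\le1$ almost everywhere.

If $m_1,\ldots,m_{d+1}$ also agree on $W$, then $\mathbf a$ and $\Delta(c,W)$ are the same in both models. Applying (3.1) to each gives
$$
\Gamma(m;c,W,\tilde m-\tilde m^\dagger)\le0. \tag{B.4}
$$

*Step 2: a $G_\delta$ set of identified functions.* Let $\mathcal F_r=\{F\in\mathcal F:\|F\|_\infty\ge1/r\}$, which is compact. Let $\mathcal U_r$ be the set of $m$ in the parameter space for which some $(c,W)$ satisfies
$$
\inf_{F\in\mathcal F_r}\Gamma(m;c,W,F)>0.
$$
In part (ii) we require $W\subset I$. For fixed $(c,W)$, Lemma 1 and the Lipschitz bound show that $\Gamma$ is continuous in $m$, uniformly in $F$. Thus $\mathcal U_r$ is open.

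If $m\in\bigcap_r\mathcal U_r$, then (B.4) excludes $\tilde m-\tilde m^\dagger$ from every $\mathcal F_r$. This difference therefore vanishes on $[-1,1]^d$, and $m^\dagger=m$ by Lemma 2. By Baire's theorem, it remains to show that each $\mathcal U_r$ is dense.

*Step 3: finitely many targets.* Compactly supported functions $g_0$ with $\sup|g_0|<1$ are dense in each parameter space. To see this, multiply by $1-\eta$ and by a slowly varying smooth cut-off, which also preserves membership of $\mathcal L$. Fix such a $g_0$, and fix $c$ with $\sup|g_0|<c<1$.

By Lemma 2, no $F\in\mathcal F_r$ vanishes identically on $(c,1)^d$. By compactness there are points $\mathbf a^1,\ldots,\mathbf a^H\in(c,1)^d$ and $\theta>0$ such that
$$
\max_{i\le H}k_c(\mathbf a^i)F(\mathbf a^i)^2\ge\theta\qquad\text{for all }F\in\mathcal F_r. \tag{B.5}
$$

*Step 4: density in part (i).* Choose smooth $\beta_j:\mathbb R\to[0,1]$, supported in an interval $[0,L]$, such that $(\beta_d,\ldots,\beta_1)$ equals each $\mathbf a^i$ on some interval of length one. By increasing $L$ we may ensure that $|\beta_j'|\le L_0/\sqrt d$. Set
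$$
m^R(\mathbf y)=g_0(\mathbf y)+\Big[1-\prod_{j=1}^d\{1-\beta_j(y_j-R)\}\Big],\qquad W=[R,R+L].
$$
For large $R$ the two summands have disjoint supports, so $m^R$ belongs to the parameter space. Moreover $m^R\to g_0$ as $R\to\infty$, since they eventually agree on every compact set.

Lemma 3 applies with $b_j=\max\{\beta_j(\cdot-R),c\}$. Combining it with (B.5),
$$
\inf_{F\in\mathcal F_r}\Gamma(m^R;c,W,F)\ge\theta\inf_{|x-R|\le L+1}q(x)-C_1L^2\sup_{|x-R|\le L+1}q(x)^2.
$$
By A2 this is positive for all large $R$.

*Step 5: density in part (ii).* Let $W\subset I$ be an interval of length $\lambda$, and let $\mathbf b$ take the values $\mathbf a^1,\ldots,\mathbf a^H$ on $H$ equal subintervals. Put $m(\mathbf y)=b_j(y_j)$ if $y_j$ is the only coordinate in $W$, and $m=g_0$ otherwise. Lemma 3 gives
$$
\inf_{F\in\mathcal F_r}\Gamma(m;c,W,F)\ge\frac{\theta\lambda}H\inf_I\underline q-C_1\|q\|_\infty^2\lambda^2.
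$$
This is positive for small $\lambda$, and $m\to g_0$ in $\mathcal B$ as $\lambda\to0$. ∎

**Proof of Theorem 2.** We rearrange $m$ in its oldest argument. The stationary density satisfies
$$
\pi(y_1,\ldots,y_d)=\int\prod_{i=1}^dq\{y_i-m(y_{i+1},\ldots,y_{i+d})\}\,\pi(dy_{d+1},\ldots,dy_{2d}).
$$
It is therefore positive and continuous, with a continuous partial derivative in $y_1$.

*Step 1: pairing points.* Write $\mathbf w=(u,\mathbf v)$ and $\mathbf w_\pm=(u_\pm,\mathbf v_\pm)$, where $u$ is the first coordinate. Define
$$
H_\pm(u,\mathbf v,z,z')=\int_{z_1}^{z'}\pi(\mathbf w,s)\,ds-\int_{z_0}^{z}\pi(\mathbf w,s)\,ds-(u-u_\pm).
$$
At $(\mathbf w_\pm,z_0,z_1)$ we have $H_\pm=0$ and $\partial_uH_\pm=-1$. By the implicit function theorem, $H_\pm=0$ defines $u$ as a function of $(\mathbf v,z,z')\in B_\pm\times J\times J'$. Here $B_\pm$ are small cubes of equal size around $\mathbf v_\pm$, and $J,J'$ are small disjoint closed intervals around $z_0,z_1$. The solution is continuous, and
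$$
\frac{\partial u}{\partial z'}=\frac{\pi(\mathbf w,z')}{|\partial_uH_\pm|},\qquad\frac{\partial u}{\partial z}=-\frac{\pi(\mathbf w,z)}{|\partial_uH_\pm|}.
$$
Thus the maps $(\mathbf v,z,z')\mapsto(\mathbf w,z)$ and $(\mathbf v,z,z')\mapsto(\mathbf w,z')$ are injective. Both pull $\pi$ back to the same density,
$$
\rho_\pm=\pi(\mathbf w,z)\pi(\mathbf w,z')/|\partial_uH_\pm|.
$$
Shrink the boxes so that the four images are disjoint and, using (3.2),
$$
G_\pm:=\pm\{m(\mathbf w,z')-m(\mathbf w,z)\}\rho_\pm\ge\epsilon>0.
$$

*Step 2: exchanging values.* Apply Lemma 4 to $G_\pm$ to obtain sets $E_\pm$, which have positive measure. For each point of $E_\pm$, exchange the values of $m$ at $(\mathbf w,z)$ and $(\mathbf w,z')$. Leave $m$ unchanged elsewhere and call the result $m^\dagger$. It differs from $m$ on a set of positive measure.

The exchange preserves $\pi$ and fixes $\mathbf w$. Under $\pi$, the pairs $(\mathbf w,m)$ and $(\mathbf w,m^\dagger)$ therefore have the same law. The next lag vector is $(m^\dagger+\varepsilon,\mathbf w)$, so $\pi$ is also stationary for $m^\dagger$. In particular $f,m_1,\ldots,m_{d-1}$ are unchanged. For bounded measurable $\psi$,
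$$
\int\psi(y_d)(m^\dagger-m)\,d\pi=\int_{E_+}\{\psi(z)-\psi(z')\}G_+-\int_{E_-}\{\psi(z)-\psi(z')\}G_-=0,
$$
because $G_+1_{E_+}$ and $G_-1_{E_-}$ have the same marginals. Hence $m_d$ is unchanged as well.

*Step 3: openness and density.* Condition (3.2) is open. For density, start from $g_0$ as in the proof of Theorem 1. Outside its support, add a small smooth bump that equals a non-zero multiple of $(y_1-y_1^*)(y_d-y_d^*)$ near some point $\mathbf y^*$. ∎

**Proof of Theorem 3.** Let $m^\dagger$ have the same $f,m_1,\ldots,m_{d+1}$ as $m$, and put $F=\tilde m-\tilde m^\dagger$. Let $\sigma^2$ be the innovation variance, and let $\underline\kappa$ and $\overline\kappa$ be the smallest and largest $\kappa_j$. For large $z$ take
$$
c=1-e^{-\underline\kappa z},\qquad W=[R+\underline\kappa z/\overline\kappa,\infty),\qquad b_j(x)=\max\{1-e^{-\kappa_j(x-R)},c\}.
$$
Then $g<c$, and $1-e^{-\kappa_j(x-R)}\le c$ for $x\notin W$, so Lemma 3 applies.

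On $V=[R+z+1,R+z+2]\subset W$ we have $k_c(\mathbf b)f\ge\exp\{-z^2/(2\sigma^2)-O(z)\}$. Also
$$
\omega(W)^2\le\exp\{-(\underline\kappa/\overline\kappa)^2z^2/\sigma^2+O(z)\}.
$$
Since $(\underline\kappa/\overline\kappa)^2>1/2$, (A.2) and (B.4) give some $\delta>0$ such that, for all large $z$,
$$
\int_VF(\mathbf b(x))^2dx\le e^{-\delta z^2}. \tag{B.6}
$$

Expanding $F$ at $(1,\ldots,1)$ gives, on $V$,
$$
F(\mathbf b(x))=\sum_{\alpha\in\mathbb N_0^d}c_\alpha e^{-(\alpha\cdot\kappa)(x-R)}.
$$
The $c_\alpha$ are the Taylor coefficients up to sign and ordering. The exponents $\alpha\cdot\kappa$ are distinct, and only finitely many lie below any bound. If some $c_\alpha$ were non-zero, the non-zero term with the smallest exponent would dominate and contradict (B.6). Thus $F=0$ near $(1,\ldots,1)$, and $m^\dagger=m$ by Lemma 2. ∎

**Proof of Corollary 1.** Each summand of $\hat f(x)$ and $\hat r_j(x)$ has second moment $O(h^{-1})$, uniformly in $x$. The covariance inequality $|\mathsf{cov}(\xi,\zeta)|\le2\phi^{1/2}\|\xi\|_2\|\zeta\|_2$ and geometric $\phi$-mixing give variances $O\{(nh)^{-1}\}$. The means are convolutions of the bounded integrable functions $f$ and $fm_j$ with an approximate identity. Hence the criterion (3.4) at $g=m$ tends to zero in probability, and so does its minimum.

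By Lemma 1 and uniform boundedness, $g\mapsto(f^g,f^gm_1^g,\ldots,f^gm_{d+1}^g)$ is continuous on the compact set $\mathcal L$ in the norm of (3.4). By assumption, only $m$ is mapped to the true value. The triangle inequality and compactness give $\hat m\to m$. ∎

**Proof of Theorem 4.** The sequence $S_t$ is an irreducible aperiodic chain. Let $P$ be its transition matrix and $(\pi_s)$ its stationary law, and write $a\cdot s=(a,s_1,\ldots,s_{d-1})$. Under A1, finitely many distinct translates of $q$ are linearly independent on every interval. Indeed, a linear relation extends to $\mathbb R$ by analyticity, and its Fourier transform shows that the coefficients vanish.

(i) Since the means are distinct, we may define $\Psi(x,\mu_s)=\mu_{a\cdot s}$ for $x\in I_a$. In the true model, $M_{t+1}=\Psi(Y_t,M_t)$.

A competitor with the same $f$ has the same law of $M_0$, and hence the same law of $(Y_0,M_0)$. Its conditional mean $\Psi^\dagger(x,\mu)=\mathsf E^\dagger(M_1|Y_0=x,M_0=\mu)$ is constant in $x$ on each of its own intervals, because $\varepsilon_0$ is independent of the past. Equality of $fm_1$ reads
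$$
\sum_s\pi_sq(x-\mu_s)\{\Psi^\dagger(x,\mu_s)-\Psi(x,\mu_s)\}=0.
$$
Linear independence on the intervals of the common refinement gives $\Psi^\dagger=\Psi$ for almost all $x$. Consequently
$$
\mathsf E^\dagger\{M_1-\Psi(Y_0,M_0)\}^2=\mathsf E^\dagger M_1^2-\mathsf E^\dagger\Psi(Y_0,M_0)^2=\mathsf EM_1^2-\mathsf E\Psi(Y_0,M_0)^2=0.
$$
The competitor thus obeys the same recursion. After $d$ iterations the initial value drops out, and $M_{d+1}=m(Y_d,\ldots,Y_1)$ almost surely. Its finite-dimensional densities are positive, so the two regression functions agree almost everywhere.

(ii) For $g\in\mathbb R^D$, let $Tg(x)=\mathsf E\{g(S_0)|Y_0=x\}$. Explicitly,
$$
Tg(x)=\frac{\sum_s\pi_sq_s(x)g(a\cdot s)}{\sum_s\pi_sq_s(x)},\qquad x\in I_a. \tag{B.7}
$$
We have $T1=1$ and $m_j=TP^{j-1}\mu$. By B1, $T$ is a bijection from $\mathbb R^D$ onto $\mathcal H$, and $U=TPT^{-1}$. Let $Q_a$ denote multiplication by $1(s_1=a)$ on $\mathbb R^D$. Then $\mathbb 1_aT=TQ_a$, so $\mathbb 1_a$ preserves $\mathcal H$.

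In particular, $\mathcal H$ contains the indicator of each $I_a$, while by (B.7) all its elements are continuous inside each $I_a$. The thresholds are therefore exactly the points at which some element of $\mathcal H$ has a jump.

Uniqueness of the stationary law gives $\ell=\pi T^{-1}$. The denominator of (4.1) equals
$$
\pi Q_{s_d}PQ_{s_{d-1}}\cdots PQ_{s_1}1=\mathsf P(S_d=s)>0,
$$
and the numerator equals $\mathsf P(S_d=s)\mu_s$. A competitor with the same $N,d$ and $m_1,\ldots,m_D$ also satisfies B1, so it has the same thresholds and the same value of (4.1).

(iii) If the $\mu_s$ are distinct, (B.7) and the linear independence of translates show that $T$ is injective. It remains to show that the real analytic function
$$
(\mu,\sigma)\mapsto\det[1,\mu,P\mu,\ldots,P^{D-2}\mu]
$$
is not identically zero.

Take a de Bruijn cycle, that is, a cyclic ordering of all $D$ states in which each $s$ is followed by $a(s)\cdot s$ for some $a(s)$. Choose each $\mu_s$ in the interior of $I_{a(s)}$, in such a way that no discrete Fourier coefficient of $\mu$ along the cycle vanishes. As $\sigma\to0$, $P$ tends to the cyclic permutation matrix. In the Fourier basis, the limiting determinant is a non-zero multiple of a Vandermonde determinant in the non-trivial $D$-th roots of unity. It is therefore non-zero. The zero set of a non-zero real analytic function on a connected domain is Lebesgue null, which completes the proof. ∎
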